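# Dichotomy results and improved approximation schemes for the Knapsack Problem with Setups

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the 0–1 Knapsack Problem with Setups (KPS), using a family of items costs a fixed amount of profit and of capacity. KPS has no constant-ratio approximation unless P = NP, and fully polynomial time approximation schemes (FPTASs) are known for three special cases. We prove a dichotomy that needs no complexity assumption. If a class of instances is closed under deleting items and lowering the capacity and the setup costs, then a polynomial algorithm with *any* positive ratio on this class yields an FPTAS for it. The same holds for classes closed under raising the capacity and changing profits and setup costs.

To separate the two sides we define an index $\kappa$ of an instance with $n$ items. A dynamic program gives a $(1-\varepsilon)$-approximation in time nearly linear in $\kappa$. On the other hand, a monotone class with an instance of index $\kappa\ge n^{48}$ encodes Subset Sum on $\Omega(\log\kappa)$ numbers of as many bits. Finally, on arbitrary instances we come within $1-\varepsilon$ of the best solution in which no single family uses more than a fraction $1-\delta$ of the capacity available to it, in time polynomial in $n$, $1/\varepsilon$ and $1/\delta$.

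**Keywords:** Knapsack Problem with Setups, Approximation Scheme, Dichotomy, Dynamic Programming

## 1 Introduction

KPS extends the 0–1 Knapsack Problem (KP) by partitioning the items into families. A family must be activated before its items can be packed, and activation is charged both to the objective and to the capacity.

The problem goes back to [3]. Exact methods based on dynamic programming and enumeration are given in [4, 8, 11, 16]. The work closest to ours is that of Pferschy and Scatamacchia [16]. They exclude a constant approximation ratio unless P = NP and then examine four restrictions:

- Case 1: each family fits into the knapsack as a whole. They give an FPTAS with time $O(n^3/\varepsilon)$.
- Case 2: each setup cost is below the largest profit of its family. The problem stays inapproximable.
- Case 3: each setup cost is at most $k$ times the smallest profit of its family. For constant $k$ they give an FPTAS with time $O(n^3/\varepsilon+n^k)$.
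- Case 4: each of the $N$ families has at most $C$ items. They give a scheme with time $O(N^22^C/\varepsilon)$.

We know of no later improvement of these results; see also the recent overview in [6]. A similar case-by-case analysis exists for the Penalized Knapsack Problem [7]. The fast schemes now available for KP, such as [5], do not address the difficulty of KPS, which is that profits and setup costs may almost cancel.

Our contribution has three parts.

First, we prove a dichotomy (Theorem 3). On every class with either of two closure properties, deciding whether the optimum is positive is the only obstacle to an FPTAS. Cases 1, 3 and 4 are such classes, while Case 2 is not. Some closure property is needed: we give a class whose best constant ratio is exactly $1/2$ unless P = NP (Theorem 5).

Second, we measure the difficulty of an instance by one number $\kappa$. Every instance can be approximated within $1-\varepsilon$ in time $O((1+\kappa)n^2(1/\varepsilon+\log(n+\kappa)))$ (Theorem 2). This covers the three positive cases of [16] and all their mixtures, and saves a factor of almost $n$ in Case 1. Conversely, in a monotone class, *every* instance with $\kappa\ge n^{48}$ can be modified within the class to encode Subset Sum on $\Omega(\log\kappa)$ numbers of as many bits (Theorem 4). All four cases are monotone, and both hardness theorems of [16] follow.

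Third, we show that an arbitrary instance can be approximated well as soon as it has a near-optimal solution in which no single family nearly fills the knapsack (Theorem 1).

Section 2 fixes the notation. Section 3 develops the dynamic program, Section 4 contains the approximation results, and Section 5 concludes.

## 2 Notation and problem formulation

Write $[m]=\{1,\dots,m\}$. Family $i\in[N]$ has setup cost $f_i$, setup weight $d_i$ and $n_i\ge1$ items with profits $p_{ij}$ and weights $w_{ij}$. The capacity is $b$, all data are non-negative integers, and $n=\sum_i n_i$. Let $c_i=b-d_i$. As in [16], every instance satisfies $w_{ij}\le c_i$ for all items.

A solution consists of a set $Y\subseteq[N]$ of active families and a set $S_i\subseteq[n_i]$ for each $i\in Y$. With $p_i(S)$ and $w_i(S)$ denoting sums over $S$, KPS is

$$\max\ \sum_{i\in Y}\bigl(p_i(S_i)-f_i\bigr)\qquad\text{subject to}\qquad\sum_{i\in Y}\bigl(w_i(S_i)+d_i\bigr)\le b .$$

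Its optimal value is $z^*$. A set $S\subseteq[n_i]$ *fits* if $w_i(S)\le c_i$. Its *gain* is $p_i(S)-f_i$, and it *pays* if the gain is positive. It is *good* if it fits and pays. A feasible solution is *reduced* if all its sets are good. Deactivating the families that do not pay makes a feasible solution reduced and does not lower its value.

Let $z_i$ be the largest gain of a good set of family $i$, or $0$ if there is none. Let $g=\max\{0,\max_{i,j}(p_{ij}-f_i)\}$. Then

$$g\le\max_i z_i\le z^*\le\sum_i z_i. \tag{1}$$

Let $u_i$ count the sets that do not pay and consist of items of positive profit. Let $o_i$ count the sets that do not fit and consist of items of positive weight. The *index* of the instance is

$$\kappa=\max_i\kappa_i,\qquad \kappa_i=\min\{\sqrt{u_i},\ \sqrt{o_i},\ f_i/g\},$$

where the last term is omitted if $g=0$. Note that $\kappa\le2^{n/2}$. Our algorithms do not need to know $\kappa$.

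Running times count arithmetic operations on numbers of polynomial length, and logarithms are binary. An algorithm for a class of instances has to be correct only on that class.

## 3 A dynamic programming algorithm with anchors

We start from the recursion by profits in [16], which follows the approach of [14], and scale the profits as in [13]. The scaled table can be exponentially large because $f_i$ may be far above $z^*$. We therefore evaluate it only near a few values, called anchors. One source of anchors is the following standard structure.

### 3.1 The decision diagram of an inequality

Let $a_1,\dots,a_m$ and $\theta$ be non-negative integers. On level $j\in\{0,\dots,m\}$, a *completion* of an integer $\sigma$ is a set $Z\subseteq[m]\setminus[j]$ with $\sigma+a(Z)\le\theta$. Integers with the same completions form an interval.

The *nodes* of level $j$ are the intervals that contain $a(X)$ for some $X\subseteq[j]$, and we say that $X$ belongs to that node. The node of $X$ on level $j-1$ has arcs to the nodes of $X$ and of $X\cup\{j\}$ on level $j$. Thus the paths from the root to a node correspond to the sets belonging to it. The *width* is the largest number of nodes on a level. The construction in part (b) below is known [1, 2].

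**Lemma 1.** *(a) Among the subsets of $\{j:a_j>0\}$, let $u$ have sum at most $\theta$ and let $o$ have a larger sum. The width is at most $1+\sqrt{2\min\{u,o\}}$.*

*(b) Given $r\ge1$, in time $O(mr\log(r+1))$ one can build the diagram or find that its width exceeds $r$.*

*Proof.* (a) Zero entries affect neither sums nor intervals, so we ignore them. If a level has $\omega$ nodes, their collections of completions are nested and distinct. The nodes therefore have $\omega$ different numbers of completions, and $\omega$ different numbers of non-completions. Choosing one set from each node and extending it in all ways gives $u,o\ge0+1+\dots+(\omega-1)\ge(\omega-1)^2/2$.

(b) Keep the known intervals of each level in a search tree. To find the interval of $\sigma$ on level $j$, first look it up. If it is missing and $j=m$, it is $(-\infty,\theta]$ or $[\theta+1,\infty)$. If it is missing and $j<m$, recursively find the intervals $I_0$ and $I_1$ of $\sigma$ and $\sigma+a_{j+1}$ on level $j+1$. The required interval is $I_0\cap(I_1-a_{j+1})$. Starting from $\sigma=0$ on level $0$, each node is computed and stored once. We stop if a level receives more than $r$ nodes. □

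### 3.2 Dynamic programming for KPS

Suppose we have non-empty sorted lists $A_{ij}$ of *anchors* for $i\in[N]$ and $0\le j\le n_i$, of total length $R$. A reduced solution is *$U$-anchored* if, for every active $i$ and every $j$, some $a\in A_{ij}$ satisfies

$$|p_i(S_i\cap[j])-a|\le U.$$

**Lemma 2.** *Let $0<\varepsilon\le1$, and consider a reduced solution of value $z$, not known to the algorithm.*

*(a) Given $U>0$, in time $O(nR/\varepsilon)$ one can compute a feasible solution whose value is at least $z-\varepsilon U/2$, provided that $z\le U$ and the unknown solution is $U$-anchored.*

*(b) Given $L>0$ and $\Lambda\ge2$, in time $O(nR(1/\varepsilon+\log\Lambda))$ one can compute a feasible solution whose value is at least $(1-\varepsilon)z$, provided that $L\le z\le\Lambda L$ and the unknown solution is $z$-anchored.*

*Proof.* (a) Put $K=\varepsilon U/(4n)$, $\tilde p_{ij}=\lfloor p_{ij}/K\rfloor$ and $\tilde f_i=\lceil f_i/K\rceil$. A partial solution involves at most $2n$ rounded numbers. Its true value $v$ and scaled value $q$ therefore satisfy

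$$v-\varepsilon U/2\le Kq\le v. \tag{2}$$

We store weights $W(i,q)$ for the integers $q$ with $|Kq|\le U$. We store weights $W(i,j,q)$ for the integers $q$ with $|Kq-(a-f_i)|\le2U$ for some $a\in A_{ij}$. All other entries are read as $\infty$. Starting from $W(0,0)=0$ and $W(0,q)=\infty$ for $q\ne0$, compute

$$\begin{aligned}
W(i,0,q)&=W(i-1,q+\tilde f_i)+d_i,\\
W(i,j,q)&=\min\{W(i,j-1,q),\ W(i,j-1,q-\tilde p_{ij})+w_{ij}\},\\
W(i,q)&=\min\{W(i-1,q),\ W(i,n_i,q)\}.
\end{aligned}$$

Each finite entry is the weight of a partial solution of scaled value $q$. We return the solution for the largest $q$ with $W(N,q)\le b$, so the output is always feasible. Each anchor contributes $O(n/\varepsilon)$ entries, and each step is a scan of sorted lists. This gives the time bound.

Now follow the unknown solution through the recursion. After each family its value lies in $[0,z]$, because all gains are positive. After item $j$ of an active family $i$, its value lies in $[a-f_i-U,\ a-f_i+2U]$ for some $a\in A_{ij}$. By (2), all the corresponding entries are stored. By induction, each is at most the weight of the corresponding part of the solution. Applying (2) to the complete solution and to the output proves the claim.

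(b) Run (a) with accuracy $1/2$ for $U=L,2L,\dots,2^{\lceil\log\Lambda\rceil}L$. One of these values lies in $[z,2z)$, so the best value $z'$ found is at least $z/2$. If $z'\ge z$, that solution suffices. Otherwise one more run, with accuracy $\varepsilon$ and $U=2z'$, gives at least $z-\varepsilon z'\ge(1-\varepsilon)z$. We make this last run whenever $z'>0$ and return the best solution seen. □

## 4 Approximation results

### 4.1 Solutions in which no family fills the knapsack

For $0<\delta<1$, let $z_\delta$ be the best value of a feasible solution with $w_i(S_i)\le(1-\delta)c_i$ for every active $i$. This condition holds in particular if no family, including its setup, weighs more than $(1-\delta)b$. Together the families may use the entire capacity.

**Theorem 1.** *For every instance of KPS, a feasible solution of value at least $(1-\varepsilon)z_\delta$ can be computed in time $O\bigl(\frac{n^2}{\delta}(\frac1\varepsilon+\log n)\bigr)$.*

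*Proof.* We round the weights, much as in [10], but use the rounded weights only to find anchors and a first estimate. Let $h=\lceil2/\delta\rceil$ and $\hat w_{ij}=\lceil hn_iw_{ij}/c_i\rceil$, with $\hat w_{ij}=0$ if $c_i=0$. A set with $\hat w_i(S)\le hn_i$ fits. A set with $w_i(S)\le(1-\delta)c_i$ satisfies

$$\hat w_i(S)\le(1-\delta)hn_i+n_i\le(h-1)n_i. \tag{3}$$

The usual knapsack recursion computes, in time $O(hn_i^2)$, all values

$$\Phi_i(j,x)=\max\{p_i(X):X\subseteq[j],\ \hat w_i(X)\le x\},\qquad 0\le x\le hn_i .$$

Let $A_{ij}=\{\Phi_i(j,\beta n_i):\beta=0,\dots,h\}$, so that $R=O(n/\delta)$. Let $L=\max\{0,\max_i(\Phi_i(n_i,hn_i)-f_i)\}$. We have a feasible solution of value $L$, and (3) gives $z_\delta\le NL$. If $z_\delta\le L$, this solution suffices.

Assume $z_\delta>L$, so that $L>0$. We claim that a reduced solution attaining $z_\delta$ is $z_\delta$-anchored. Fix an active $i$ and a level $j$. Put $X=S_i\cap[j]$ and $\beta=\lceil\hat w_i(X)/n_i\rceil$, and let $X'$ attain the anchor $a=\Phi_i(j,\beta n_i)$. Then $a\ge p_i(X)$ and $\hat w_i(X')\le\hat w_i(X)+n_i$.

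By (3), the set $S'=X'\cup(S_i\setminus[j])$ has rounded weight at most $hn_i$, so its gain is at most $L$. Since $S_i$ pays,

$$0\le a-p_i(X)=p_i(S')-p_i(S_i)<L<z_\delta .$$

This proves the claim. We apply Lemma 2(b) with $\Lambda=2N$ and return the better of the two solutions. □

### 4.2 Instances of small index

**Theorem 2.** *For every instance of KPS, a solution of value at least $(1-\varepsilon)z^*$ can be computed in time*

$$O\bigl((1+\kappa)\,n^2\,(1/\varepsilon+\log(n+\kappa))\bigr).$$

*In particular, every class on which $\kappa$ is polynomially bounded has an FPTAS.*

*Proof.* For each family $i$ we try $r=1,2,4,\dots$ until one of the three constructions below applies. By Lemma 1 this happens for some $r=O(1+\kappa_i)$. Each construction gives:

- at most $r+1$ anchors per level, such that $p_i(S\cap[j])$ is within $z^*$ of an anchor of level $j$ for every good set $S$;
- a number $L_i\le z^*$ with $z_i\le2n_irL_i$.

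*(i) The diagram of $w_i(S)\le c_i$ has width at most $r$.* The anchor of a node is the largest profit of a set belonging to it, found by a longest path computation. Let $S$ be good, let $X=S\cap[j]$, and let $X'$ attain the anchor of the node of $X$. Then $X'\cup(S\setminus[j])$ fits, so its gain is at most $z_i$. As $S$ pays, $0\le p_i(X')-p_i(X)<z_i$. The last level gives the largest profit of a fitting set, so we can take $L_i=z_i$.

*(ii) The diagram of $p_i(S)\le f_i$ has width at most $r$.* The anchor $\alpha(v)$ of a node $v$ is now the smallest profit of a set belonging to it. With $S$, $X$ and $X'$ defined as before, $X'\cup(S\setminus[j])$ pays. Hence $0\le p_i(X)-p_i(X')<p_i(S)-f_i\le z_i$.

To find $L_i$, give each arc $e$ the profit $p(e)$ and the weight of the item it adds, or zero if it adds none. We use the anchors as node potentials: the reduced profit of $e=(v,v')$ is $\alpha(v)+p(e)-\alpha(v')\ge0$. All paying sets end in the same node $\tau$. The gain of such a set is a sum of $n_i+1$ non-negative terms, namely $\alpha(\tau)-f_i$ and the reduced profits along its path.

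Let $L_i$ be the largest term that occurs for some good set, or $0$ if no good set exists. Then $L_i\le z_i\le(n_i+1)L_i$. An arc occurs for a good set exactly when the lightest path from the root to $\tau$ through it weighs at most $c_i$. Two shortest path computations therefore give $L_i$.

*(iii) We have $g>0$ and $f_i\le rg$.* Use the anchors $0,g,\dots,rg$ on every level. For a good set $S$ we have $0\le p_i(S\cap[j])\le rg+z^*$. Since $g\le z^*$, an anchor lies within distance $z^*$. Take $L_i=g$. Then $z_i\le n_i(f_i+g)\le2n_irL_i$.

Finally let $L=\max_iL_i$. By (1), $L\le z^*\le\Lambda L$, where $\Lambda$ is $2n$ times the largest $r$ used. If $L=0$, the empty solution is optimal. Otherwise we apply Lemma 2(b) to a reduced optimal solution, with $R=O(n(1+\kappa))$. Building the diagrams and sorting the anchors stays within the stated bound. □

### 4.3 From any ratio to an FPTAS

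We consider two closure properties of a class of instances.

- **(C1)** The class is closed under deleting items and families, lowering setup costs, and lowering $b$ as long as $w_{ij}\le c_i$ still holds.
- **(C2)** The class is closed under raising $b$ and under arbitrary changes of profits and setup costs.

For fixed $k$ and $C$, Cases 3 and 4 satisfy (C1), while Cases 1 and 4 satisfy (C2). Property (C1) also permits conditions that relate profits to weights.

**Theorem 3.** *For a class satisfying (C1) or (C2), the following are equivalent.*

1. *Whether $z^*>0$ can be decided in polynomial time.*
2. *Some polynomial algorithm returns a solution of positive value whenever $z^*>0$.*
3. *There is an FPTAS.*

*Proof.* Clearly 3 implies 2 and 2 implies 1. Assume 1. Let $P$ be one more than the sum of all profits, and let

$$\mathcal T=\{\lceil(1+\varepsilon)^a\rceil: a=0,1,\dots,\lceil\log_{1+\varepsilon}P\rceil\}.$$

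For every integer $v\in[P]$, some $t\in\mathcal T$ satisfies $v/(1+\varepsilon)\le t\le v$. We call it a *target* for $v$.

Fix a family with $m$ items and omit its subscript. We compute in polynomial time a list of *candidate* sets such that every good set $S$, of gain $v$, has one of the following properties:

- (α) some candidate has weight at most $w(S)$ and gain at least $v/(1+\varepsilon)$;
- (β) every item in $S$ has profit at most $z^*$;
- (γ) every item of the family outside $S$ has profit at most $z^*$.

*Candidates under (C1).* Let $Z\subseteq[m]$, $0\le y\le c$ and $0\le\theta\le f$. We can test whether some $X\subseteq Z$ has $w(X)\le y$ and $p(X)>\theta$. To do so, keep only the items of $Z$ with weight at most $y$, lower $b$ to $d+y$, lower $f$ to $\theta$, and ask whether the optimum is positive. If no item remains, the answer is no.

Binary search finds the least $y$ with a positive answer. Removing items from $Z$ while the answer stays positive then yields a lightest fitting $X\subseteq Z$ with $p(X)>\theta$. For $\theta<0$ we take $X=\emptyset$.

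The test does not allow thresholds above $f$, but fixing one item removes this restriction. For each item $j$ and each $t\in\mathcal T$ with $t\le p_j$, apply the procedure to

$$Z=[m]\setminus\{j\},\qquad\theta=f+t-p_j-1<f .$$

If it finds a set $X$, make $X\cup\{j\}$ a candidate. Its gain is at least $t$.

Let $S$ be good, with gain $v$ and target $t$. If some $j\in S$ has $p_j\ge v$, then the pair $(j,t)$ was tried, and $S\setminus\{j\}$ is an admissible choice for $X$. So (α) holds. Otherwise $p_j<v\le z^*$ for all $j\in S$, which is (β).

*Candidates under (C2).* Give the other families zero profits and raise $b$. Binary search on the setup cost then computes $\max\{\pi(X):w(X)\le c'\}$ for any non-negative integer profits $\pi$ and any $c'\ge c$.

Here capacities below $c$ are not allowed, and again one fixed item helps. Given an item $j$ and an integer $y\in[c-w_j,c]$, use

$$c'=y+w_j\ge c,\qquad \pi_j=2^mP,\qquad \pi_l=2^mp_l+2^{l-1}\quad(l\ne j).$$

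The maximizer contains $j$, because $j$ fits and $\pi_j$ exceeds the sum of the other $\pi_l$. Its other items can be read from the last $m$ bits of the maximum. They form a most profitable set $X_j(y)\subseteq[m]\setminus\{j\}$ of weight at most $y$. For each $j$ and each $t\in\mathcal T$, find by binary search the least such $y$ for which $X_j(y)$ has gain at least $t$. If it exists, make $X_j(y)$ a candidate.

Let $S$ be good, with gain $v$ and target $t$. If some $j\notin S$ has $w(S)+w_j>c$, then $y=w(S)$ qualifies for the pair $(j,t)$, and (α) holds. Otherwise $S\cup\{j\}$ fits for every $j\notin S$. Then $v+p_j\le z^*$, which gives (γ).

*Combining the families.* For each power of two $U$ with $1\le U\le2P$, let $A_{ij}$ consist of

- the numbers $p_i(S'\cap[j])$ for all candidates $S'$ of family $i$, and
- the numbers $lU$ and $p_i([j])-lU$ for $l=0,\dots,n$.

Run Lemma 2(a) for each $U$ and keep the best solution. The time is polynomial in the input length and $1/\varepsilon$.

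If $z^*>0$, one of the values $U$ lies in $[z^*,2z^*)$. Take a reduced optimal solution and replace each set with property (α) by its candidate. The result is feasible and reduced, with value between $z^*/(1+\varepsilon)$ and $z^*$. It is also $U$-anchored:

- candidates meet their anchors exactly;
- under (β), $p_i(S_i\cap[j])\in[0,nU]$;
- under (γ), $p_i([j])-p_i(S_i\cap[j])\in[0,nU]$.

The output therefore has value at least $z^*/(1+\varepsilon)-\varepsilon z^*\ge(1-2\varepsilon)z^*$. □

### 4.4 Negative approximation result

Call a class *monotone* if it has at least one of the following properties.

- **(P)** It is closed under arbitrary changes of the weights, setup weights and capacity (keeping $w_{ij}\le c_i$), under multiplying all profits and setup costs by a common positive integer, and under raising profits.
- **(W)** It is closed under arbitrary changes of profits and setup costs, under multiplying all weights, setup weights and the capacity by a common positive integer, under lowering item weights, and under raising $b$.

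Cases 2, 3 and 4 satisfy (P), and Case 1 satisfies (W).

Let SSP($\nu$) be the Subset Sum Problem with $\nu$ numbers $y_1,\dots,y_\nu$ and a target $T$, all of them integers in $[0,2^\nu)$. The standard reduction maps a CNF formula of length $\ell$ to SSP($\nu$) with $\nu=O(\ell)$.

**Theorem 4.** *Let $I$ belong to a monotone class, and let $\nu\ge1$ be an integer with $n\le2^\nu$ and $\kappa(I)\ge2^{24\nu}$. From $I$ and any instance of SSP($\nu$) one can construct, in polynomial time, an instance $I'$ of the same class and a number $V>0$ such that*

- *$z^*(I')\ge V$ if the answer is yes, and*
- *$z^*(I')\le2^{-19\nu}V$ if the answer is no.*

The final step, a setup cost just below the target, is the device used in [16]. The new task is to find room for it inside an arbitrary instance. We first use an exponential moment bound to locate many small items.

**Lemma 3.** *Let $a_1,\dots,a_m\ge0$, $\theta>0$ and $m\le2^\nu$. Suppose that at least $2^{48\nu}$ subsets of $[m]$ have sum at most $\theta$. Then there is an integer $s$ with $1\le s\le\nu/2$ such that, for $k=\lceil\nu/s\rceil$, at least $2k4^s$ of the numbers are below $\theta/(4k)$.*

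*Proof.* Put $x_j=8\nu a_j/\theta$. Every counted set $S$ has $\prod_{j\in S}8^{-x_j}\ge2^{-24\nu}$. Hence

$$2^{24\nu}\le\prod_j(1+8^{-x_j})\le\exp\Bigl(\sum_j8^{-x_j}\Bigr),$$

so $\sum_j8^{-x_j}\ge24\nu\ln2>16\nu$.

Suppose that for every $s\ge1$ fewer than $2\nu4^s$ indices had $x_j<s$. Grouping the indices by $s-1\le x_j<s$ would bound the same sum by $\sum_{s\ge1}2\nu4^s8^{1-s}=16\nu$, a contradiction. So for some $s$, at least $2\nu4^s$ numbers are below $s\theta/(8\nu)$. From $4^s\le m\le2^\nu$ we get $s\le\nu/2$. The claim follows since $k\le\nu$ and $ks\le2\nu$. □

*Proof of Theorem 4.* Some family has $\kappa_i\ge2^{24\nu}$. Omit its subscript and let it have $m$ items.

- Under (P), we have $u\ge2^{48\nu}$, hence $f>0$, and $g\le2^{-24\nu}f$. Apply Lemma 3 to the positive profits with $\theta=f$.
- Under (W), we have $o\ge2^{48\nu}$, hence $\Delta=w([m])-c>0$. The items omitted by a non-fitting set weigh less than $\Delta$. Apply Lemma 3 to the positive weights with $\theta=\Delta$.

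Below we use only the conclusion of the lemma and, under (P), the bound on $g$. A suitable family and $s$ can thus be found by trying all choices. Put $h=k2^s$, $M=2^{4\nu}$ and $D=2^{3\nu}$. Note that $2\le k\le\nu$ and $h\le n\le2^\nu$.

*Step 1: Subset Sum with nearly equal numbers.* We use the block enumeration familiar from [12]. Pad $y_1,\dots,y_\nu$ with zeros and split them into $k$ blocks of $s$ numbers. For each block $l\in[k]$ and each subset $Z$ of it, create the number

$$M+2^{l-1}2^{2\nu}+y(Z).$$

Call these numbers $e_1,\dots,e_h$, and let $E=kM+(2^k-1)2^{2\nu}+T$. Then

$$M\le e_j<M+D,\qquad kM\le E<(k+1)M\le2^{5\nu},\qquad hD\le M. \tag{4}$$

By (4), a subset of the $e_j$ with sum $E$ has exactly $k$ members. Their parts $y(Z)$ add up to less than $ks2^\nu\le2^{2\nu}$. So these parts add up to $T$, and the $k$ powers $2^{l-1}$ add up to $2^k-1$. This number has $k$ ones in binary, so the powers are distinct and each block is used once.

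Conversely, a solution of SSP($\nu$) gives such a subset. Thus some subset of the $e_j$ has sum $E$ if and only if the answer is yes.

*Step 2 under (P).* Choose a set $J$ of $h$ items with $p_j<f/(4k)$, numbered $1,\dots,h$. Multiply all profits and setup costs by $E-1$. For $j\in J$,

$$(E-1)p_j<\frac{(k+1)Mf}{4k}\le fe_j,$$

so we may raise the profit of $j$ to $fe_j$. Set $b=E$ and make all setup weights zero. Give $j\in J$ the weight $e_j$, which is at most $E$. Give every other item of the instance the weight $E$.

A solution with an item outside $J$ contains no other item. Its value is at most $(E-1)g\le2^{-19\nu}f$. A fitting set $Z\subseteq J$ has gain $f\,(e(Z)-E+1)$. This equals $f$ if $e(Z)=E$ and is at most $0$ otherwise. We take $V=f$.

*Step 2 under (W).* Lowering weights also reduces the excess $\Delta$, so we need items that are already close in weight. Split $[0,\Delta/(4k))$ into $2^{s+1}$ intervals of length $\Delta/(8h)$. One of them contains the weights of $h$ of the $2k4^s$ small items. Number these items $1,\dots,h$, call their set $J$, and let $\omega>0$ be their smallest weight.

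Multiply all weights, setup weights and $b$ by $G=M+D$. Then lower the weight of each $j\in J$ from $Gw_j$ to $\omega e_j$. By (4) and $\omega<\Delta/8$, the total decrease is

$$\sum_{j\in J}\bigl(G(w_j-\omega)+\omega(G-e_j)\bigr)\le\frac{G\Delta}{8}+\omega hD\le\frac{G\Delta}4 .$$

The weight of the whole family still exceeds its available capacity by at least $3G\Delta/4$. Also $\omega E<(k+1)M\Delta/(4k)\le G\Delta/2$. We can therefore raise $b$ until the excess is exactly $\omega E$.

Give $j\in J$ the profit $e_j$ and the remaining items of the family the profit $E+1$. Let the setup cost be the total profit of the family minus $E+1$. This is non-negative because $e(J)\ge2kM>E$. All other families get zero profits.

Let $Z$ be the set of items omitted from a subset of the family. The subset pays exactly when $Z\subseteq J$ and $e(Z)\le E$. In that case it fits exactly when $e(Z)\ge E$. So $z^*(I')$ is $1$ if the answer is yes and $0$ otherwise. We take $V=1$.

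In both constructions $\nu\le n$, so all numbers have polynomial length. □

The Exponential Time Hypothesis has recently been refuted (see [15]), so we do not use it. We use instead the Satisfiability Hypothesis (SH) [17, 15]: for no $\eta>0$ can satisfiability of CNF formulas of length $\ell$ be decided in time $O(2^{\ell^{1-\eta}})$. Call a class *approximable* if it has a polynomial algorithm whose ratio is at least the inverse of a polynomial in the input length.

**Corollary 1.** *Suppose that a monotone class is approximable and that, for all large $t$, an instance $I_t$ of the class can be generated in time polynomial in $t$. Let $\eta>0$.*

*(a) If $\log\kappa(I_t)\ge t^\eta$, then P = NP.*

*(b) If $\log\kappa(I_t)\ge(\log t)^{1+\eta}$, then SH is false.*

*(c) If $\log\kappa(I_t)/\log t\to\infty$, then SSP($\nu$) can be solved in time $O(2^{\sigma\nu})$ for every $\sigma>0$.*

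*Proof.* Given an instance of SSP($\nu$), choose $t$ by rounding up $(24\nu)^{1/\eta}$ in (a), $2^{(24\nu)^{1/(1+\eta)}}$ in (b), and $2^{\sigma'\nu}$ in (c), where $\sigma'>0$ is a sufficiently small constant.

For large $\nu$ we have $\kappa(I_t)\ge2^{24\nu}$, and $I_t$ has $t^{O(1)}\le2^\nu$ items. The instance $I'$ of Theorem 4 has length $t^{O(1)}$, so the approximation ratio on it exceeds $2^{-19\nu}$. Hence SSP($\nu$) is decided in time $t^{O(1)}$, which gives the three conclusions. □

Part (c) matches Theorem 2: for such classes the border lies at polynomial index, provided SSP($\nu$) needs exponential time. An assumption of this kind cannot be avoided. Suppose KP with $m$ items can be solved in time $2^{o(m)}$ times a polynomial. Then $z^*>0$ is decidable in polynomial time in Case 4 for some $C(n)$ growing faster than $\log n$, and Theorem 3 gives an FPTAS for that class.

### 4.5 The four special cases

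We give Cases 1 and 2 a parameter as well. The original Case 1 is $k=0$. Throughout, $k$ is an integer, and for $\eta>0$ we put $\lambda(n)=\lceil(\log n)^{1+\eta}\rceil$.

**Corollary 2.** *The following statements hold for every $\eta>0$.*

| Case | Condition on each family | Bound on $\kappa$ | FPTAS for | Not approximable under SH for |
|---|---|---|---|---|
| 1 | every set omitting at least $k$ items fits | $(n+1)^{k/2}$ | $k=O(1)$ | $k=\lceil(\log n)^\eta\rceil$ |
| 2 | $f_i\le(1-\gamma)\max_jp_{ij}$, with $0<\gamma\le1$ | $1/\gamma$ | $\gamma\ge n^{-O(1)}$ | $\gamma=2^{-\lambda(n)}$ |
| 3 | $f_i\le k\min_jp_{ij}$ | $(n+1)^{k/2}$ | $k=O(1)$ | $k=\lceil(\log n)^\eta\rceil$ |
| 4 | $n_i\le C$ | $2^{C/2}$ | $C=O(\log n)$ | $C=\lambda(n)$ |

*The FPTAS also applies when different families satisfy different conditions.*

*Proof.* If $f_i=0$, then $\kappa_i\le\sqrt{u_i}=1$, so assume $f_i>0$. In Case 1 a non-fitting set omits fewer than $k$ items. In Case 2 we have $g\ge\gamma f_i$. In Case 3 a non-paying set has at most $k$ items. In Case 4 there are at most $2^C$ sets. This proves the bounds on $\kappa_i$, and Theorem 2 gives the schemes.

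All four classes are monotone. For hardness, use unit item weights, zero setup weights and the following instances, with $k=\lceil(\log t)^\eta\rceil$.

1. One family of $t$ items with unit profits, $f=t$ and $b=t-k$.
2. One family of $t$ items, one with profit $2^{\lambda(t)}$ and the rest with profit $1$, with $f=2^{\lambda(t)}-1$ and $b=1$.
3. One family of $t$ items with unit profits, $f=k$ and $b=1$.
4. $t$ families of $\lambda(t)$ items with unit profits, $f_i=\lambda(t)$ and $b=1$.

For large $t$, the value $\kappa^2$ is at least $\binom t{k-1}$, $(2^{\lambda(t)}-1)^2$, $\binom tk$ and $2^{\lambda(t)}-\lambda(t)-1$, respectively. Corollary 1(b) applies with $\eta/2$. □

Replacing $\lambda(t)$ by $t$ in the second instance and using Corollary 1(a) recovers both NP-hardness results of [16].

Theorem 2 also changes the running times. In the original Case 1 it gives $O(n^2(1/\varepsilon+\log n))$. In Case 3 it gives $O(n^{k/2+2}(1/\varepsilon+\log n))$, which improves on [16] for fixed $\varepsilon$ and $k\ge5$. In Case 4 it replaces $2^C$ by $2^{C/2}$, up to factors polynomial in $C$ and $\log n$. In Cases 1 and 3 the exponent has to grow with $k$.

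**Proposition 1.** *In Cases 1 and 3, deciding whether $z^*>0$ is W[1]-hard for the parameter $k$.*

*Proof.* It is W[1]-hard to decide whether exactly $k$ of the positive integers $x_1,\dots,x_h$ have sum $T$ [9]. We may assume $2\le k\le h-3$. Let $M=1+T+\sum_jx_j$, $e_j=M+x_j$ and $E=kM+T$. Use one family with $p_j=w_j=e_j$, $d=0$ and $f=b-1$.

For $b=E$ this instance is in Case 3 with parameter $k+1$. For $b=\sum_je_j-E$ it is in Case 1 with parameter $k+1$. In both, $z^*>0$ exactly when some subset of the $e_j$ has sum $E$, that is, when the answer is yes. □

### 4.6 A class with approximation threshold 1/2

We finally weaken (C2) so that only the setup costs are unrestricted. Call an instance with positive item weights *greedy-exact* if every family either fits as a whole or has an initial segment of weight exactly $c_i$ when its items are sorted by non-increasing $p_{ij}/w_{ij}$, with ties broken by index.

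**Theorem 5.** *(a) Suppose that a class is closed under arbitrary changes of setup costs, and that a polynomial algorithm returns a solution of positive value on it whenever $z^*>0$. Then the class has a polynomial $1/2$-approximation algorithm.*

*(b) Greedy-exact instances form such a class. No constant ratio above $1/2$ is possible for them in polynomial time unless P = NP.*

*Proof.* (a) Fix $i$ and make the other setup costs so large that no other family can pay. Binary search finds the largest $f_i$ with $z^*>0$, if there is one. The solution returned for that value contains a most profitable fitting set of family $i$. Doing this for all $i$ gives a solution of the original instance with value $\max_iz_i$.

Now remove the heaviest family, counting its setup weight, from an optimal solution. The remainder has value at least $z^*-\max_iz_i$ and weight at most $(1-1/N)b$.

The case $b=0$ is trivial. Otherwise round all item and setup weights up to multiples of $b/(2nN)$. This adds at most $b/N$ to any solution, so the remainder stays feasible. The rounded instance has a capacity of $2nN$ units. Dynamic programming by weights takes time proportional to $n$ times the capacity [16], so it solves this instance exactly in time $O(n^2N)$. We obtain a second feasible solution, and the two values add up to at least $z^*$.

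(b) The definition does not involve setup costs. The whole family, or its initial segment, attains the bound of the fractional knapsack problem with capacity $c_i$. It is therefore a most profitable fitting set, and by (1) the assumption of (a) holds.

For hardness take a Subset Sum instance with $1\le y_j\le T$ and an integer $H\ge2$. Let $b=HT+1$ and $d_1=d_2=0$.

- Family 1 has $f_1=b-H$. Its first item has profit and weight $b$. For each $j$ it has an item with profit and weight $Hy_j$.
- Family 2 has $f_2=0$ and one item with weight $1$ and profit $H$.

The instance is greedy-exact. The first item of family 1 has gain $H$ and fills the knapsack. Every other good set of family 1 corresponds to a subset with sum $T$, has gain $H-1$, and leaves room for family 2. Thus $z^*=2H-1$ if the answer is yes, and $z^*=H$ otherwise. A ratio $\rho>1/2$ distinguishes the two once $\rho(2H-1)>H$. □

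## 5 Conclusions

On classes satisfying (C1) or (C2), KPS has either an FPTAS or no polynomial algorithm with a positive ratio. On monotone classes the index locates the border. Polynomial index gives an FPTAS, while efficiently generated instances of index $2^{(\log n)^{1+\eta}}$ exclude every inverse polynomial ratio under SH. The range between these bounds depends on the exponential-time complexity of Subset Sum and KP, and we do not settle it under SH alone.

Our results are theoretical, and the anchored recursion has not been tested computationally. It remains open whether Theorem 3 extends to all classes with property (P), including those that, like Case 2, are not closed under deleting items. It would also be of interest to reduce the factor $n^2$ in Theorems 1 and 2.
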